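# The Exact Overhead of Competitive Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown binary matrix records which of $m$ items each of $n$ users likes. Users arrive at random, and a liked item must be found for each of them with few queries. Uitto and Wattenhofer compared online algorithms for this task with an algorithm that knows the distribution of the preferences. For $m\in\mathcal O(n)$, they placed the best possible overhead between $\Omega(\sqrt n)$ and $\mathcal O(\sqrt n\log^2 n)$. We close this gap and determine the leading constant. The optimal overhead is $\Theta(1+m/\sqrt n)$ for all $n$ and $m$. When $n$ and $m/\sqrt n$ tend to infinity, it equals $(\gamma+o(1))\,m/\sqrt n$, where $\gamma=\sqrt{(1-\ln 2)/3}\approx0.3198$.

*Keywords:* Learning, Online, Recommendation, Min Sum Set Cover

## 1. Introduction

A recommendation system that starts without data must learn from the people it serves. Every unsuccessful suggestion gives it information and costs a user some effort. We ask how much of this effort is caused by not knowing the population in advance.

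We use the bookstore model of Uitto and Wattenhofer [12]. A store has $n$ customers and $m$ books, and a hidden binary *preference matrix* says who likes what. In each round a random unsatisfied customer visits the store, is offered one book, and reports whether she likes it. The store wants to satisfy everybody in as few rounds as possible.

An algorithm that sees the matrix needs only $n$ rounds, however difficult the matrix is to learn. The benchmark proposed in [12] is therefore weaker. The rows are drawn independently from a distribution $D$, and a *quasi-offline* algorithm knows $D$ but not the rows. An online algorithm knows neither. We write $c(A,D)$ for the expected number of rounds of algorithm $A$, and $OPT_q$ for the best quasi-offline algorithm.

**Definition 1 (Quasi-Competitiveness [12]).** *An online algorithm $A$ is $\alpha$-quasi-competitive if $c(A,D)\le\alpha\cdot c(OPT_q,D)+\mathcal O(1)$ for every $D$.*

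Every algorithm needs at least $n$ rounds, so the additive constant changes the ratio by only $\mathcal O(1/n)$. We drop it and study the optimal ratio
$$\rho(n,m)=\inf_A\,\sup_D\frac{c(A,D)}{c(OPT_q,D)} .$$
The main theorem of [12] gives $\rho(n,m)\in\mathcal O(\sqrt n\log^2n)$ for $m\in\mathcal O(n)$, and the same paper shows $\rho(n,n)\in\Omega(\sqrt n)$.

Our main result, Theorem 14, is that $\rho(n,m)\in\Theta(1+m/\sqrt n)$ for all $n$ and $m$, and that
$$\rho(n,m)=(\gamma+o(1))\frac m{\sqrt n},\qquad \gamma=\sqrt{\frac{1-\ln2}{3}},$$
whenever $n\to\infty$ and $m/\sqrt n\to\infty$. Thus the optimal ratio for square matrices is asymptotically $0.3198\ldots\sqrt n$, and a bounded ratio is possible exactly when $m\in\mathcal O(\sqrt n)$. We also determine the worst-case online cost as a function of the quasi-offline cost, and the optimal ratio when an adversary chooses the matrix itself.

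The algorithm keeps no estimates of popularity. It tries random books, and each success starts a campaign for the successful book. Every customer who is satisfied extends the campaign by a small fraction of the time she has waited, which keeps the total cost of campaigns small.

## 2. Related Work

The closest work is that of Uitto and Wattenhofer [12], from which we take the model, the benchmark, and the connection to Min Sum Set Cover (**mssc**). Their general algorithm samples until it can imitate the greedy **mssc** algorithm. It loses one logarithm within each phase and another in the number of phases. For customers who like exactly one book, they avoid both losses by offering every successful book to everybody, and our campaigns are a budgeted form of that rule. Their lower bound uses one common book and many equally rare books. Ours starts from that construction, but the exact constant requires unequal probabilities and a different analysis. A later paper of theirs [13] studies an algorithm that is shown the matrix with its rows shuffled. We know of no earlier improvement of the ratio in [12].

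Competitive recommendation systems were introduced by Drineas, Kerenidis, and Raghavan [5]. Awerbuch, Patt-Shamir, Peleg, and Tuttle [2] combined random probes with probes of items that satisfied other users. Their guarantees depend on the presence of large sets of users with a common taste, whereas the distribution here is arbitrary.

For a known instance of **mssc**, the greedy algorithm is a $4$-approximation [3], and any smaller constant is NP-hard to achieve [6]. Fotakis et al. [7] and Gergatsouli and Tzamos [9] learn orderings online, the latter also with bandit feedback, and obtain constant approximations up to a regret term. In their models each request is finished before the next one appears. In ours the visits are interleaved, and the algorithm cannot concentrate on one customer.

Several of our tools have precedents. Staying with a successful option goes back to Robbins [11]. Assadi and Wang [1] use an accumulating budget, analyzed as a random walk, to find the most biased coin in a stream. The cost of having several searchers look for one object without coordination was studied by Fraigniaud, Korman, and Rodeh [8] and by Korman and Rodeh [10]. There the lack of coordination is an assumption. Our algorithm is centralized, so we have to prove that it cannot coordinate the relevant customers. Finally, Lemma 4 is an elementary inequality in the spirit of Carlson's [4].

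## 3. Model

Let $B$ be the set of $m$ books. A *preference vector* is a nonzero vector in $\{0,1\}^B$. Each of the $n$ labeled customers receives a preference vector drawn independently from $D$. The adversary chooses $D$ knowing the algorithm but not its random bits. Our hard distributions have rational probabilities, as required in [12].

The set $U$ of *unsatisfied* customers initially contains everybody. A round has three steps:

1. A uniformly random customer $u\in U$ arrives.
2. The algorithm offers her a book and learns whether she likes it.
3. If she does, the algorithm may remove her from $U$.

The execution ends when $U$ is empty, and its *cost* is the expected number of rounds. Computation is free. Our algorithm removes a customer at her first positive review, but our lower bounds do not assume this.

For lower bounds, it is convenient to generate the arrivals with *clocks*. Each customer $u$ has an independent Poisson process $N_u(t)$ of rate one, and a round takes place whenever the clock of a customer in $U$ rings. The algorithm does not see the times. The resulting arrivals have the required distribution.

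All constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute, and all $o(1)$ terms are uniform over algorithms and distributions.

## 4. The Quasi-offline Algorithm

We first express the benchmark through orderings of the books.

**Definition 2.** *Fix an ordering $b_1,\dots,b_m$ of $B$. The* group *$S_i$ consists of the customers whose first liked book in this ordering is $b_i$. We write $s_i=|S_i|$ and call $C=\sum_i i\,s_i$ the* list cost. *If $p_i$ is the probability that a customer drawn from $D$ belongs to $S_i$, then $\mathcal E=\mathcal E(D)$ is the minimum of $\sum_i i\,p_i$ over all orderings.*

Minimizing the list cost is the **mssc** problem. Note that $C\ge n$, and that $\mathbb E[C]=n\mathcal E$ for an ordering that is optimal for $D$. The following fact is from [12, Section 4].

**Observation 3.** *We have $c(OPT_q,D)=n\mathcal E$, and no online algorithm has a smaller cost.*

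*Proof.* Offering the books to each customer in an optimal order costs $n\mathcal E$. Conversely, take any algorithm and any customer $u$. Condition on the random bits, the clocks, and the vectors of the other customers. Until the first positive review of $u$, the execution does not depend on her vector. She is therefore offered books in a fixed order, and needs at least $\mathcal E$ rounds in expectation. □

We will see that discovering the book of a group of size $s$ takes about $m f(s)$ rounds, where
$$f(s)=\frac{s}{s+1}=\int_0^1\bigl(1-(1-v)^s\bigr)\,dv .$$
The rest of this section bounds $\sum_i f(s_i)$ in terms of the benchmark.

**Lemma 4.** *Let $I$ be $[0,1]$ or $[0,\infty)$. Let $\varphi$ be continuous and piecewise continuously differentiable on $I$, with $\varphi(0)=0$. For all $z_1,\dots,z_k\in I$,*
$$\sum_i\varphi(z_i)\le\Bigl(2\int_I\varphi'(\lambda)^2\,d\lambda\cdot\sum_i i\,z_i\Bigr)^{1/2}.$$

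*Proof.* Let $N(\lambda)=|\{i:z_i>\lambda\}|$. Then $\sum_i\varphi(z_i)=\int_I\varphi'(\lambda)N(\lambda)\,d\lambda$. A sum of $N$ distinct positive integers is at least $N^2/2$, so
$$\sum_i i\,z_i=\int_I\sum_{i:z_i>\lambda}i\;d\lambda\ \ge\ \frac12\int_I N(\lambda)^2\,d\lambda .$$
The Cauchy–Schwarz inequality gives the claim. □

The constant $\gamma$ comes from the positive decreasing function $h(\lambda)=\int_0^1ve^{-\lambda v}\,dv$. We put
$$\kappa=\int_0^\infty h(\lambda)^2d\lambda=\int_0^1\!\!\int_0^1\frac{vw}{v+w}\,dv\,dw=2\int_0^1v^2dv\int_0^1\frac{z\,dz}{1+z}=\frac23(1-\ln2)=2\gamma^2 .$$

**Lemma 5.**

*(a) For every matrix, every ordering and every $\theta>0$, we have $\sum_if(\theta s_i)\le\sqrt{\theta C}$.*

*(b) If the rows are drawn from $D$ and the ordering is optimal for $D$, then*
$$\mathbb E\Bigl[\sum_if(s_i)\Bigr]\le1+2\gamma\Bigl(1+\frac1{2n}\Bigr)\sqrt{n(\mathcal E-1)} .$$

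*Proof.* For (a), apply Lemma 4 to $\varphi(\lambda)=f(\theta\lambda)$, which has $\int_0^\infty\varphi'^2=\theta/3$.

For (b), the size $s_i$ is binomial with parameters $n$ and $p_i$. Hence $\mathbb E[f(s_i)]=\varphi(p_i)$, where
$$\varphi(p)=\int_0^1\bigl(1-(1-pv)^n\bigr)dv,\qquad\varphi'(p)=n\int_0^1v(1-pv)^{n-1}dv .$$
Since $(1-pv)(1-pw)\le(1-p(v+w)/2)^2$,
$$\int_0^1\varphi'^2\le n^2\int_0^1\!\!\int_0^1vw\int_0^1\Bigl(1-p\,\frac{v+w}2\Bigr)^{2n-2}dp\,dv\,dw\le\frac{2n^2\kappa}{2n-1}\le\kappa n\Bigl(1+\frac1{2n}\Bigr)^2 .$$
Bound $\varphi(p_1)$ by $1$, and apply Lemma 4 to $z_i=p_{i+1}$, for which $\sum_i i\,z_i=\mathcal E-1$. □

## 5. Online Algorithms

We begin with lower bounds, which already hold when every row has a single 1-entry. We then give an algorithm that matches them on arbitrary inputs.

### 5.1. Customers Who Like a Single Book

A *planted instance* is specified by a list of class sizes with sum $n$. The customers are partitioned uniformly at random into labeled classes of these sizes. Each class receives an independent uniformly random book, and its members like only that book.

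An algorithm that knew a class could divide the books among its members and find the right one in about $m/2$ rounds. Independent searches by $s$ members take about $mf(s)$ rounds in total. The next lemma shows that the larger cost cannot be avoided when there are many classes of size one, because the algorithm cannot tell the members of the class from singletons who are still searching.

**Lemma 6.** *Consider an online algorithm on a planted instance, and a class $S$ of size $s\ge1$. The expected number of rounds spent on members of $S$ is at least $m/2$. If at least $r\ge1$ other classes have size one, it is also at least*
$$m\Bigl(f(s)-\frac{s^3}r-s^2\sqrt{\frac{r+s}m}\Bigr).$$

*Proof.* By conditioning on its random bits, we may assume that the algorithm is deterministic. Let $\beta$ be the book of $S$. Given everything except $\beta$, the books offered to members of $S$ follow a fixed sequence until $\beta$ is offered. This takes at least $(m+1)/2$ offers in expectation, which proves the first claim.

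For the second claim, let $\tau$ be the clock time of the first positive review from $S$. Fix $r$ other classes of size one, and let $H$ be their union with $S$. Fix a time $t\le m$. Condition on the set $H$, on the classes outside $H$ and their books, and on all clocks. This determines $a=\max_{u\in H}N_u(t)$. We claim that, under this conditioning,
$$\mathbb P(\tau>t)\ge(1-a/m)_+^s-s^2/r, \tag{1}$$
where $z_+=\max\{z,0\}$. We may assume that $q=1-a/m$ is positive.

Until a singleton is offered her book, that book is uniform among those she has not rejected. We may therefore generate the reviews of each $u\in H\setminus S$ by drawing an independent uniform number $J_u\in\{1,\dots,m\}$ and letting her like the $J_u$-th distinct book she is offered. Put
$$G=S\cup\{u\in H\setminus S:J_u>a\},$$
and condition further on $G$ and on $(J_u)_{u\in H\setminus G}$. For every candidate $S\subseteq G$, these data have the same likelihood $q^{|G|-s}m^{-|H\setminus G|}$. Thus $S$ is now a uniform $s$-subset of $G$, and $\beta$ is uniform and independent of $S$.

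Consider the *reference execution* up to time $t$, in which every member of $G$ rejects every offer. It is determined by the conditioning. For $u\in G$, let $B_u$ be the set of books offered to $u$ in this execution, padded in a fixed way to size exactly $a$. The members of $G\setminus S$ reject all offers up to time $t$ in the actual execution too. If $\beta\notin B_u$ for all $u\in S$, induction on the rounds shows that the two executions agree up to time $t$, and so $\tau>t$.

For a book $b$, let $q_b$ be the fraction of $u\in G$ with $b\notin B_u$. The average of $q_b$ over all books is $q$. Draw $s$ members of $G$ with replacement. By a union bound over pairs, the probability that they are distinct and all satisfy $b\notin B_u$ is at least $q_b^s-\binom s2q_b/|G|$. Conditioning on distinctness only increases this probability, so the bound also holds for $S$. Averaging over $b=\beta$ and using convexity gives
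$$\mathbb P\bigl(\tau>t\mid G,(J_u)_{u\in H\setminus G}\bigr)\ge q^s-\binom s2\frac q{|G|} .$$
The variable $|G|-s$ is binomial with parameters $r$ and $q$, so $\mathbb E[1/|G|]\le\mathbb E[1/(1+|G|-s)]\le1/((r+1)q)$. This proves (1).

Now remove all conditioning. We have
$$\mathbb E[(a-t)_+]\le\Bigl(\sum_{u\in H}\operatorname{Var}N_u(t)\Bigr)^{1/2}\le\sqrt{(r+s)m}.$$
The function $(1-z)_+^s$ is nonincreasing and $s$-Lipschitz on $[0,\infty)$. Therefore
$$\mathbb P(\tau>t)\ge(1-t/m)^s-s^2/r-s\sqrt{(r+s)/m}\qquad(0\le t\le m).\tag{2}$$
No member of $S$ is removed before $\tau$. The number of rounds spent on $S$ is thus at least $\sum_{u\in S}N_u(\min\{\tau,m\})$. Given the instance, $\tau$ is a stopping time for the clocks. By optional stopping, this sum has expectation $s\int_0^m\mathbb P(\tau>t)\,dt$. Integrating (2) completes the proof. □

To obtain the exact constant, we choose the probabilities so that the Cauchy–Schwarz step behind Lemma 5(b) is nearly tight.

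**Theorem 7.** *Let $F\ge2$. For every online algorithm $A$, each of the following bounds holds for some distribution $D$ with $\mathcal E(D)\le F$ under which every customer likes exactly one book.*

*(a) For all $n$ and $m$, we have $c(A,D)\in\Omega\bigl(\min\{nm,\ nF+m\sqrt{nF}\}\bigr)$.*

*(b) If $n,m\to\infty$ and $F\in o(n)$, then $c(A,D)\ge(2\gamma-o(1))\,m\sqrt{n(F-1)}$.*

*Proof.* Take positive rationals $\lambda_1,\dots,\lambda_k$ with sum at most $n$. Each customer independently joins class $i\in\{1,\dots,k\}$ with probability $\lambda_i/n$, and joins class $0$ otherwise. Each class receives an independent uniform book. Every outcome of the books defines a distribution $D$, and listing the books by class shows that
$$\mathcal E(D)\le1+\frac1n\sum_i i\lambda_i .\tag{3}$$
It suffices to bound the cost averaged over the books. Under this averaging, conditioning on the class sizes gives a planted instance.

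For (a), let $k=\min\{n,\lfloor\sqrt{n(F-1)}\rfloor\}$ and $\lambda_i=1$, as in [12]. Then $\mathcal E(D)\le F$ by (3). Each class $i\ge1$ is nonempty with probability at least $1-1/e$. By Lemma 6, the cost is $\Omega(mk)=\Omega(\min\{nm,m\sqrt{nF}\})$. Separately, the uniform distribution on $\min\{m,\lfloor F\rfloor\}$ unit vectors has $\mathcal E\le F$ and costs $\Omega(\min\{nm,nF\})$ by Observation 3. The larger of the two bounds gives (a).

For (b), fix a positive integer $d$ and put
$$K=\sqrt{2n(F-1)/\kappa},\qquad n_j=\lfloor Kh(j/d)\rfloor\quad(1\le j\le d^2),\qquad\kappa_d=\frac1d\sum_{j=1}^{d^2}h(j/d)^2 .$$
Since $h$ is positive and decreasing, $\kappa_d<\kappa$, and $\kappa_d\to\kappa$ as $d\to\infty$. Also $K\to\infty$ and $K\in o(n)$.

Let $k=n_1\le K$ and $\lambda_i=|\{j:n_j\ge i\}|/d$. Then $\lambda_i\ge j/d$ holds exactly when $i\le n_j$. The $\lambda_i$ lie in the finite set $\{1/d,2/d,\dots,d\}$, and their sum is $o(n)$. For large $n$,
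$$\sum_i i\lambda_i=\frac1d\sum_j\frac{n_j(n_j+1)}2=(1+o(1))\frac{\kappa_dK^2}2\le n(F-1),$$
so $\mathcal E(D)\le F$ by (3).

For each fixed $\ell$, we eventually have $\lambda_1=\dots=\lambda_\ell=d$. The sizes of these $\ell$ classes converge jointly to independent Poisson variables of mean $d$. As $\ell$ is arbitrary, for each fixed $r$ there are at least $r+1$ classes of size one with probability $1-o(1)$.

For each fixed $s$, class $i$ has size $s$ with probability $e^{-\lambda_i}\lambda_i^s/s!+o(1)$, uniformly in $i\ge1$. For fixed $r$ and $s_0$, Lemma 6 therefore shows that the expected number of rounds spent on class $i$ is at least
$$m\Bigl(\sum_{s=1}^{s_0}e^{-\lambda_i}\frac{\lambda_i^s}{s!}f(s)-\frac{s_0^3}r-o(1)\Bigr).$$
We may choose $s_0$, and then $r$, as large as we like. The expected number of rounds is thus at least $m(g(\lambda_i)-o(1))$, uniformly in $i$, where
$$g(\lambda)=\sum_{s\ge0}e^{-\lambda}\frac{\lambda^s}{s!}f(s)=\int_0^1(1-e^{-\lambda v})\,dv .$$
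Since $g(0)=0$ and $g'=h$ is decreasing,
$$\sum_ig(\lambda_i)=\sum_jn_j\Bigl(g\bigl(\tfrac jd\bigr)-g\bigl(\tfrac{j-1}d\bigr)\Bigr)\ge\frac1d\sum_jn_jh(j/d)=(\kappa_d-o(1))K .$$
The cost is therefore at least $(\kappa_d-o(1))mK$ for every fixed $d$. Letting $d$ grow proves (b), because $\kappa K=2\gamma\sqrt{n(F-1)}$. □

### 5.2. Customers with Arbitrary Preferences

When customers like several books, a book found by chance may be useless to everybody else, and offering it to all of them can be wasteful. We instead offer it for as long as its successes pay for the offers.

Algorithm 1 has a parameter $0<\varepsilon\le1/2$. Its counter $t$ measures the exploration performed per remaining customer. The set $P_u$ holds the books that have not been offered to $u$ in an exploration round.

**Algorithm 1** Explore($\varepsilon$)

```
t ← 0, and P_u ← B for every customer u
while U is not empty do
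    t ← t + 1/|U|;  L ← ⌈εt⌉
    Receive a random customer u ∈ U.
    Offer her a uniformly random book b ∈ P_u, and delete b from P_u.
    if u likes b then
        Remove u from U and run Campaign(b, L).
```

**Algorithm 2** Campaign($b,L$)

```
credit ← L
while credit > 0 and U is not empty do
    Receive a random customer v ∈ U and offer her b.
    credit ← credit − 1
    if v likes b then
        Remove v from U;  credit ← credit + L
```

A round executed by Algorithm 1 outside a campaign is an *exploration round*. Let $R$ be the number of these rounds. Every customer likes some book, so $R\le nm$. We write $U_\ell$, $t_\ell$ and $L_\ell$ for the values of $U$, $t$ and $L$ just before the customer of the $\ell$-th exploration round arrives.

From here through Lemma 12, fix an arbitrary matrix with nonzero rows and an arbitrary ordering of the books, with groups $S_i$ and list cost $C$. The ordering is used only in the analysis. Put
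$$\Lambda=4\ln(2/\varepsilon^2).$$
A group $S_i$ is *heavy* in exploration round $\ell$ if
$$L_\ell\,|S_i\cap U_\ell|\ge\Lambda\,|U_\ell| .$$
The round is a *trial* of $S_i$ if this group is heavy and the arriving customer belongs to it. A trial of $S_i$ is a *hit* if the offered book is $b_i$. We first show that a hit removes most of the group.

**Lemma 8.** *Condition on any history that ends with a hit of $S_i$, and suppose that $y$ members of $S_i$ were unsatisfied just before the hit. The expected number of unsatisfied members after the resulting campaign is at most $\varepsilon^2y$.*

*Proof.* Let the hit occur in exploration round $\ell$, with customer $v_0$. Write $S=S_i\cap U_\ell$, $x=|U_\ell|$ and $L=L_\ell$, so that $Ly/x\ge\Lambda$. Generate the arrivals of the campaign from an infinite sequence $v_1,v_2,\dots$ of independent uniform draws from $U_\ell$, skipping customers who have already been removed. Put $X(q)=|S\cap\{v_0,\dots,v_q\}|$.

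Let $J\ge1$ be the number of members of $S$ removed by the hit and the campaign together. If $J<y$, then the campaign ran out of credit, so it used at least $LJ$ draws. Every member of $S$ among these draws was removed, because she likes $b_i$. Hence $J=j<y$ implies $X(Lj)\le j$.

Fix $1\le j\le y/2$. While $X\le j$, each draw increases $X$ by one with probability at least $y/(2x)$. By induction on $q$,
$$\mathbb E\bigl[2^{-X(q)}\mathbf 1\{X(q)\le j\}\bigr]\le\frac12\Bigl(1-\frac y{4x}\Bigr)^q .$$
Taking $q=Lj$ gives $\mathbb P(J=j)\le2^{j-1}e^{-\Lambda j/4}=\varepsilon^{2j}/2$. Summing over $j$ yields $\mathbb P(J\le y/2)\le\frac23\varepsilon^2$.

If $J>y/2$ and a given member of $S$ stays unsatisfied, then she is absent from the first $\lceil Ly/2\rceil$ draws. This has probability at most $e^{-\Lambda/2}=\varepsilon^4/4$. Each member therefore stays unsatisfied with probability at most $\frac23\varepsilon^2+\frac14\varepsilon^4\le\varepsilon^2$. □

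Next we count the trials. Members of a group can be removed by other books, and the group can switch between being heavy and not being heavy. The following argument allows for both.

**Lemma 9.** *The expected number of trials of $S_i$ is at most*
$$\sum_{j\ge0}\bigl(mf(\varepsilon^{2j}s_i)+\varepsilon^{2j}s_i\bigr).$$

*Proof.* Divide the execution into *stages* $0,1,2,\dots$, where a new stage begins after each campaign started by a hit of $S_i$. Let $Y_j$ be the number of unsatisfied members of $S_i$ when stage $j$ begins, with $Y_j=0$ if it never begins. Lemma 8 gives $\mathbb E[Y_j]\le\varepsilon^{2j}s_i$.

Condition on the history at the beginning of a stage with $Y_j=y\ge1$, and let $Q$ be the number of trials of $S_i$ in this stage. For each of the $y$ unsatisfied members $u$, let $k_u(q)$ count how many of the first $q$ trials of the stage involve $u$. If the stage has at least $q$ trials and none of the first $q$ is a hit, put
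$$Z_q=\prod_u\Bigl(1-\frac{k_u(q)}m\Bigr)^{-1}.$$
Otherwise put $Z_q=0$. The product is finite, because the books offered to $u$ in these trials are distinct and different from $b_i$.

Suppose that trial $q+1$ takes place. Condition on the history up to the arrival of its customer $u$, and let $k=k_u(q)$. She likes $b_i$ and is still unsatisfied, so $b_i\in P_u$. Also $|P_u|\le m-k$. The trial is thus a hit with probability at least $1/(m-k)$. If it is not a hit, then $k\le m-2$ and $Z_{q+1}=Z_q\,(m-k)/(m-k-1)$. Consequently $\mathbb E[Z_{q+1}]\le\mathbb E[Z_q]\le\dots\le Z_0=1$.

On the event $Q>q$, we have $q<my$ and $\sum_uk_u(q)=q$. The inequality of arithmetic and geometric means then gives $Z_q\ge(1-q/(my))^{-y}$. By Markov's inequality,
$$\mathbb E[Q]=\sum_{q\ge0}\mathbb P(Q>q)\le\sum_{q=0}^{my-1}\Bigl(1-\frac q{my}\Bigr)^y\le1+\frac{my}{y+1}\le y+mf(y).$$
The bound $\mathbb E[Q]\le y+mf(y)$ also holds for $y=0$. Since $f$ is increasing and concave, Jensen's inequality and summation over the stages finish the proof. □

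### 5.3. The Cost

It remains to count the campaign rounds and the exploration rounds that are not trials.

**Observation 10.** *Every execution has at most $(1+\varepsilon)R+n$ rounds.*

*Proof.* The value of $t$ when $u$ is removed is $T_u=\sum_{\ell:u\in U_\ell}1/|U_\ell|$. Hence $\sum_uT_u=R$. Customer $u$ contributes $\lceil\varepsilon T_u\rceil$ units of credit, exactly once, and each campaign round consumes one unit. There are therefore at most $\varepsilon R+n$ campaign rounds. □

**Lemma 11.** *The expected number of exploration rounds that are not trials is at most $\varepsilon\,\mathbb E[R]+\Lambda C/\varepsilon^2$.*

*Proof.* In exploration round $\ell$, call $S_i$ *early* if $i\le\varepsilon L_\ell/\Lambda$, and *late* otherwise. If the round is not a trial, its customer belongs either to an early group that is not heavy or to a late group.

There are at most $\varepsilon L_\ell/\Lambda$ early groups, and a group that is not heavy has fewer than $\Lambda|U_\ell|/L_\ell$ unsatisfied members. Given the past, the first case thus has probability at most $\varepsilon$. It accounts for at most $\varepsilon\,\mathbb E[R]$ rounds in expectation.

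If $S_i$ is late, then $t_\ell\le L_\ell/\varepsilon<\Lambda i/\varepsilon^2$. A given customer of $U_\ell$ arrives with probability $1/|U_\ell|=t_\ell-t_{\ell-1}$, where $t_0=0$. So the expected number of exploration rounds in which a given $u\in S_i$ arrives while her group is late is at most
$$\mathbb E\Bigl[\sum_{\ell\le R:\ t_\ell<\Lambda i/\varepsilon^2}(t_\ell-t_{\ell-1})\Bigr]\le\frac{\Lambda i}{\varepsilon^2}.$$
Summing over the customers gives $\Lambda C/\varepsilon^2$. □

**Lemma 12.** *For every matrix with nonzero rows and every ordering of the books, the cost of Algorithm 1 is at most*
$$m\sum_if(s_i)+10\,\varepsilon m\sqrt C+\frac{4\Lambda}{\varepsilon^2}\,C .$$

*Proof.* By Lemma 5(a),
$$\sum_{j\ge1}\sum_if(\varepsilon^{2j}s_i)\le\sum_{j\ge1}\varepsilon^j\sqrt C\le2\varepsilon\sqrt C .$$
Lemmas 9 and 11 therefore give
$$(1-\varepsilon)\,\mathbb E[R]\le m\sum_if(s_i)+2\varepsilon m\sqrt C+\frac43n+\frac{\Lambda C}{\varepsilon^2}.$$
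Now apply Observation 10, using $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon\le3$ and $\sum_if(s_i)\le\sqrt C$. The cost is at most
$$m\sum_if(s_i)+10\,\varepsilon m\sqrt C+5n+\frac{3\Lambda C}{\varepsilon^2}.$$
Finally, $5n\le\Lambda C/\varepsilon^2$. □

Return to rows drawn from $D$, and use an ordering that is optimal for $D$. Then $\mathbb E[C]=n\mathcal E$ and $\mathbb E[\sqrt C]\le\sqrt{n\mathcal E}$. By Lemmas 5(b) and 12, the cost of Algorithm 1 is at most
$$m+2\gamma\Bigl(1+\frac1{2n}\Bigr)m\sqrt{n(\mathcal E-1)}+10\,\varepsilon m\sqrt{n\mathcal E}+\frac{4\Lambda}{\varepsilon^2}\,n\mathcal E .\tag{4}$$
We compare this with the best worst-case cost on distributions of a given difficulty,
$$W(n,m,F)=\inf_A\ \sup_{D:\ \mathcal E(D)\le F}c(A,D).$$

**Theorem 13.** *For all $n,m\ge1$ and $F\ge2$,*
$$W(n,m,F)\in\Theta\bigl(\min\{nm,\ nF+m\sqrt{nF}\}\bigr),$$
*and Algorithm 1 with $\varepsilon=1/2$ attains this order. If $n\to\infty$ and $2\le F\in o(\min\{n,m^2/n\})$, then*
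$$W(n,m,F)=(2\gamma+o(1))\,m\sqrt{n(F-1)} .$$

*Proof.* Both lower bounds follow from Theorem 7. For $\varepsilon=1/2$, the cost is $\mathcal O(nF+m\sqrt{nF})$ by (4), and it is $\mathcal O(nm)$ by Observation 10.

Under the assumptions of the second claim, both $m$ and $nF$ are $o(m\sqrt{n(F-1)})$. For every fixed $\varepsilon$, the bound (4) is then at most $(2\gamma+10\sqrt2\,\varepsilon+o(1))\,m\sqrt{n(F-1)}$. Since $\varepsilon$ can be arbitrarily small, the claim follows. □

**Theorem 14.** *Let $\mu=m/\sqrt n$. For all $n,m\ge1$, Algorithm 1 with $\varepsilon=(\mu+8)^{-1/3}$ has quasi-competitive ratio at most*
$$\gamma\mu+\mathcal O\Bigl(\frac\mu{\sqrt n}+(\mu+8)^{2/3}\log(\mu+8)\Bigr).$$
*The optimal ratio satisfies $\rho(n,m)\in\Theta(1+m/\sqrt n)$ for all $n$ and $m$. If $n\to\infty$ and $m/\sqrt n\to\infty$, then*
$$\rho(n,m)=\Bigl(\sqrt{\frac{1-\ln2}3}+o(1)\Bigr)\frac m{\sqrt n}.$$

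*Proof.* Divide (4) by the quasi-offline cost $n\mathcal E$. Since $\mathcal E\ge1$ and $2\sqrt{\mathcal E-1}\le\mathcal E$, the ratio is at most
$$\frac\mu{\sqrt n}+\gamma\Bigl(1+\frac1{2n}\Bigr)\mu+10\,\varepsilon\mu+\frac{16\ln(2/\varepsilon^2)}{\varepsilon^2}.$$
Substituting $\varepsilon$ gives the first claim. That bound is always $\mathcal O(1+\mu)$, and it is $(\gamma+o(1))\mu$ when $n,\mu\to\infty$.

For the lower bounds, note that $\rho(n,m)\ge W(n,m,2)/(2n)$. By Theorem 7(a), this is $\Omega(\min\{m,1+\mu\})$, which is $\Omega(1+\mu)$ because $1+\mu\le2m$. When $n,\mu\to\infty$, Theorem 7(b) gives $\rho(n,m)\ge(\gamma-o(1))\mu$. □

Lemma 12 does not require random rows. The same algorithm is thus also optimal, with a different constant, when the adversary fixes the matrix.

**Corollary 15.** *Let the adversary choose any matrix with nonzero rows, and let the benchmark be its minimum list cost. If $n\to\infty$ and $m/\sqrt n\to\infty$, the optimal ratio is*
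$$\bigl(\sqrt{\pi^2/6-3/2}+o(1)\bigr)\frac m{\sqrt n},$$
*and the algorithm of Theorem 14 attains it.*

*Proof.* Let $\varphi$ interpolate $f$ linearly between consecutive integers, and put
$$\kappa'=\int_0^\infty\varphi'^2=\sum_{j\ge1}\frac1{j^2(j+1)^2}=\frac{\pi^2}3-3 .$$
Lemma 4 with $z_i=s_{i+1}$ gives $\sum_if(s_i)\le1+\sqrt{2\kappa'(C-n)}$. Since $\sqrt{C-n}/C\le1/(2\sqrt n)$, Lemma 12 bounds the ratio by $(\sqrt{\kappa'/2}+o(1))\mu$.

For the lower bound, fix $d\ge2$. Put $K=\sqrt{2n/\kappa'}$ and $n_j=\lfloor K/(j(j+1))\rfloor$ for $1\le j\le d$. Take the planted instance in which class $i\in\{1,\dots,n_1\}$ has size $|\{j:n_j\ge i\}|$, and class $0$ contains everybody else. For large $n$, its minimum list cost is always at most $n+\sum_jn_j(n_j+1)/2\le2n$. At least $n_1-n_2\to\infty$ classes have size one. By Lemma 6, every online algorithm has average cost at least
$$(1-o(1))\,m\sum_{j\le d}\frac{n_j}{j(j+1)}=(1-o(1))\,mK\sum_{j\le d}\frac1{j^2(j+1)^2}.$$
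Dividing by $2n$ and letting $d$ grow gives $(\sqrt{\kappa'/2}-o(1))\mu$. □

## 6. Conclusion

The optimal quasi-competitive ratio of the recommendation problem is $\Theta(1+m/\sqrt n)$. Its leading constant is $\gamma=\sqrt{(1-\ln2)/3}$ once $n$ and $m/\sqrt n$ are large. For $m=n$, our algorithm has ratio $\gamma\sqrt n+\mathcal O(n^{1/3}\log n)$, in place of the earlier $\mathcal O(\sqrt n\log^2n)$, and no online algorithm has a smaller leading term.

The lower bounds use only customers who like a single book. In the worst case, overlapping preferences therefore add nothing to the leading term. For $m\in\mathcal O(\sqrt n)$ we have shown that the optimal ratio is bounded, but its exact value in that range remains open.
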